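\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[When is HC3 conservative?]{When is the HC3 standard error conservative for cross-fitted regression adjustment?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when the HC3 standard error gives valid design-based inference for the cross-fitted regression adjustment estimator studied by Chiang, Matsushita and Otsu (2023). We consider completely randomized experiments with group sizes $n_1,n_0$ and $p<\min\{n_1,n_0\}$ regressors, where $p$ is proportional to $n=n_1+n_0$. The covariates are fixed, with nearly equal leverages and a projection matrix whose off-diagonal entries are small. No outcome model is assumed. We show that HC3 intervals are asymptotically valid for all such populations if and only if $|n_1-n_0|/\sqrt{n_1n_0}\le 1-2p/n$ in the limit. Hence they are valid in balanced experiments all the way to the interpolation threshold, and can undercover at every positive $p/n$ once the allocation ratio reaches $(3+\sqrt5)/2$. The worst-case coverage is obtained in closed form. The proof rests on a stochastic expansion to all orders, which also yields a variance estimator that is conservative for every allocation and consistent under constant treatment effects.
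\end{abstract}

\maketitle

\section{Introduction}

Design-based inference for randomized experiments rests on an observation of Neyman (1923): the usual variance estimator of the difference in means errs on the safe side, whatever the potential outcomes and the group sizes. Lin (2013) extended this guarantee, asymptotically, to regression adjustment with a fixed number of covariates. Lei and Ding (2021) allowed the number of regressors $p$ to grow slowly with the sample size $n$, and their simulations favored the HC3 standard error among the robust standard errors in common use.

Chiang, Matsushita and Otsu (2023; hereafter CMO) studied the cross-fitted estimator, which adjusts each unit by within-group least squares fits that leave this unit out. With comparable leverages, they proved its asymptotic normality for $p=o(n^{3/4}/(\log n)^{1/2})$. They also found a quadratic term in its expansion whose variance contains products of the residuals of different units. HC3 has no counterpart of these products, so CMO added an estimate of them and obtained a modified estimator, mHC3. They recommend either HC3 or mHC3 for practice.

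This raises a question. HC3 omits part of the variance, but it also has slack, because the two groups are fitted separately and their estimation errors differ. Both effects grow with $p/n$, and both affect coverage at the first order when $p/n$ does not vanish. When is the slack enough?

We answer this question for covariates with nearly equal leverages and small off-diagonal entries in the projection matrix. First, HC3 intervals are asymptotically valid over this class if and only if
\begin{equation}\label{eq:main}
\frac{|n_1-n_0|}{\sqrt{n_1n_0}}\le 1-\frac{2p}{n}
\end{equation}
holds in the limit. With equal groups, (\ref{eq:main}) holds whenever the regressions can be run. With a $2:1$ allocation it requires $p/n\le0.146\ldots$, and with a $3:1$ allocation it never holds. Second, we find the exact worst-case coverage. The smallest multiple of the HC3 variance that is valid for all $p/n$ is $2\max\{n_1,n_0\}/n$. Third, we show that mHC3 can undercover as well, and construct a replacement that does not. These results follow from a central limit theorem with an explicit variance.

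\subsection{Relationship to the literature}

The cross-fitted estimator goes back to Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018). The latter identify covariances between units in its variance and leave them out of their basic variance estimator. Song (2025) reaches $p=n^{\gamma}$ for any $\gamma<1$ by adding series corrections to Lin's estimator. Kelley and Wager (2026) develop higher-order theory for fixed $p$ and compare robust standard errors by simulation.

The closest design-based result with $p$ proportional to $n$ is due to Lu, Yang and Wang (2025); see also Zhao, Wang, Liu and Zhang (2024) and Abadie, Ghadiri, Jadbabaie and JafariNodeh (2025). These papers use the Gram matrix of all units, which makes their estimators essentially quadratic in the assignments. For the cross-fitted estimator, the inverse Gram matrices are random and terms of every degree contribute to the limit.

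Under outcome models, the known results on HC3 and its relatives are reassuring. Cattaneo, Jansson and Newey (2018) show that HC3 is conservative for least squares in approximately linear models with many covariates. Bouhadra and Dagdoug (2026) show that a leave-one-out variance estimator for the survey regression estimator is asymptotically unbiased under a linear model with Gaussian covariates. The failure found here comes from misspecification. Covariances between cross-fitted terms also matter in the superpopulation analysis of Jiang, Mukherjee, Sen and Sur (2025). To our knowledge, no validity threshold such as (\ref{eq:main}) has appeared before.

Our condition on the covariates is of the type used to study random subsets of tight frames (Haikin, Zamir and Gavish, 2017; Kunisky, 2023). The centering of the random inverse in (\ref{pf:res}) below is the one suggested by the coherent potential approximation (Soven, 1967).

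\section{Methodology}\label{sec:setup}

Unit $i=1,\ldots,n$ has fixed potential outcomes $y_i(1),y_i(0)$ and a fixed vector $z_i\in\mathbb{R}^p$ of regressors, which includes an intercept. A uniformly random set of $n_1$ units is treated. Let $T_i$ be the treatment indicator, $Y_i=y_i(T_i)$, $T_{1i}=T_i$, $T_{0i}=1-T_i$, and $\pi_t=n_t/n$. The target is $\tau=n^{-1}\sum_i\{y_i(1)-y_i(0)\}$. The matrix $Z=(z_1,\ldots,z_n)'$ has full column rank, $P=Z(Z'Z)^{-1}Z'$, and $e(t)=(I-P)y(t)$ is the vector of population residuals.

Let $\hat\beta_t^{(i)}$ be the least squares coefficient computed from the units $j\ne i$ with $T_{tj}=1$. The cross-fitted estimator is $\hat\tau^{\cf}=\hat\mu_1^{\cf}-\hat\mu_0^{\cf}$, where
\[
\hat\mu_t^{\cf}=\frac1n\sum_{i=1}^n\left\{\frac{T_{ti}}{\pi_t}Y_i-\left(\frac{T_{ti}}{\pi_t}-1\right)z_i'\hat\beta_t^{(i)}\right\}.
\]
All these fits will exist with probability tending to one, and the statistics may be defined arbitrarily otherwise. With the leave-one-out residuals $\tilde e_i=Y_i-z_i'\hat\beta^{(i)}_{T_i}$, the HC3 estimator of the variance of $\sqrt n\hat\tau^{\cf}$, in the form used by CMO, is
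\[
\hat\sigma^2_{\rm HC3}=\frac{\hat s_1^2}{\pi_1}+\frac{\hat s_0^2}{\pi_0},\qquad \hat s_t^2=\frac1{n_t-1}\sum_{i=1}^nT_{ti}\tilde e_i^2 .
\]

We use the following notation throughout:
\begin{gather*}
\alpha=\frac pn,\qquad\theta=\frac{\alpha}{1-\alpha},\qquad c_1=\sqrt{\frac{\pi_0}{\pi_1}},\qquad c_0=-\sqrt{\frac{\pi_1}{\pi_0}},\qquad\theta_t=c_t^2\theta,\qquad \xi_i=\frac{T_i-\pi_1}{\sqrt{\pi_1\pi_0}},\\
K=\frac{P-\alpha I}{1-\alpha},\qquad R=(K_{ij}^2)_{i,j\le n},\qquad b_t=\frac{e(t)}{1-\alpha},\qquad g_k=c_1^{k+1}b_1-c_0^{k+1}b_0 .
\end{gather*}
Note that $T_{ti}/\pi_t-1=c_t\xi_i$, that $c_1c_0=-1$, and that $\theta_t<1$ if and only if $p<n_t$. The sample analogs of $b_t$ and $g_k$ are $\hat b_t=(T_{ti}\tilde e_i/\pi_t)_{i\le n}$ and $\hat g_k=c_1^{k+1}\hat b_1-c_0^{k+1}\hat b_0$. In this notation, the modified estimator of CMO is
\[
\hat\sigma^2_{\rm mHC3}=\hat\sigma^2_{\rm HC3}+\sum_{t=0,1}\frac{1-c_t^2}{n_t}\sum_{i=1}^nT_{ti}P_{ii}\tilde e_i^2+\frac1n\sum_{i\ne j}P_{ij}^2\hat g_{1,i}\hat g_{1,j}.
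\]

\section{Asymptotic theory}

We first derive the limit distribution of $\hat\tau^{\cf}$, and then compare its variance with the limits of the variance estimators.

\subsection{Stochastic expansion}

Let $\mathcal E_2=\max_t\|e(t)\|^2/n$, where $\|\cdot\|$ is the Euclidean norm. Consider a sequence of populations with $n\to\infty$.

\begin{asm} For some constants $\eta,\delta>0$ and all large $n$:
\begin{description}
\item[(i)] $\alpha\le\min\{\pi_1,\pi_0\}-\eta$.
\item[(ii)] $\max_i|P_{ii}-\alpha|+\max_{i\ne j}|P_{ij}|=O(n^{-\delta})$.
\item[(iii)] $\mathcal E_2>0$ and $e(1)'e(0)\ge-(1-\eta)\|e(1)\|\|e(0)\|$.
\item[(iv)] $\lim_{M\to\infty}\limsup_n(n\mathcal E_2)^{-1}\sum_ie_i(t)^21\{e_i(t)^2>M\mathcal E_2\}=0$ for $t=0,1$.
\end{description}
\end{asm}

Assumption (i) lets $p$ be any fixed fraction of the smaller group. Assumption (ii) is the substantive restriction. Since $|P_{ij}|\le\max_lP_{ll}$, it holds whenever the maximal leverage is $O(n^{-\delta})$. It also holds at any $p/n$, with probability tending to one, for independent draws from a nondegenerate Gaussian distribution (by the argument in Appendix \ref{sec:pf3}). It excludes substantially unequal leverages and dummies for cells of bounded size, and we make no claim about such covariates. Assumption (iii) is the nondegeneracy condition of Lei and Ding (2021). Assumption (iv) is uniform integrability, which is stronger than their Lindeberg-type condition. The size of the linear parts $Py(t)$ is unrestricted.

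Writing $\sum^*$ for a sum over distinct indices, define
\[
\mathcal Q_k=\frac{(-1)^k}{n}\sideset{}{^*}\sum_{i_0,\ldots,i_k}\xi_{i_0}K_{i_0i_1}\xi_{i_1}\cdots K_{i_{k-1}i_k}\xi_{i_k}\,g_{k,i_k},\qquad
\sigma_k^2=\frac{\theta^k\|g_k\|^2+1\{k\ge1\}g_k'R^kg_k}{n}.
\]

\begin{thm}\label{thm:clt}
In the setting of Section \ref{sec:setup}, let Assumptions (i)--(iv) hold.
\begin{description}
\item[(i)] For every $\varepsilon>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Pp\left\{\Big|\hat\tau^{\cf}-\tau-\sum_{k=0}^m\mathcal Q_k\Big|>\varepsilon\sqrt{\mathcal E_2/n}\right\}=0.
\]
\item[(ii)] $\sqrt n(\hat\tau^{\cf}-\tau)/\sigma\overset d\to N(0,1)$, where $\sigma^2=\sum_{k\ge0}\sigma_k^2$ is of exact order $\mathcal E_2$. Explicitly,
\begin{align}
\sigma^2&=\frac1n\left\{\frac{c_1^2\|b_1\|^2}{1-\theta_1}+\frac{c_0^2\|b_0\|^2}{1-\theta_0}+2(1-\alpha)b_1'b_0\right\}+\Omega(b_1,b_0),\label{eq:var}\\
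\Omega(b_1,b_0)&=\frac1n\left\{\sum_{t=0,1}c_t^4\,b_t'R(I-c_t^2R)^{-1}b_t-2b_1'R(I+R)^{-1}b_0\right\}.\nonumber
\end{align}
\end{description}
\end{thm}

In terms of the linear and quadratic terms $\mathcal L$ and $\mathcal W$ of CMO, $\mathcal Q_0=\mathcal L/(1-\alpha)$ and $\mathcal Q_1=\mathcal W/(1-\alpha)^2$. In general, $\mathcal Q_k$ is a sum over paths through $k+1$ distinct units. Two paths are correlated only if they visit the same units, and the proof shows that only two orderings matter. Pairing each path with itself gives the braces in (\ref{eq:var}). Pairing it with its reversal gives $\Omega$.

\subsection{Variance estimation}

The next theorem gives the limits of the components of the variance estimators. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\begin{thm}\label{thm:var}
In the setting of Section \ref{sec:setup}, let Assumptions (i)--(iv) hold, and let $s,t\in\{0,1\}$.
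\begin{description}
\item[(i)] $\hat s_t^2=\|b_t\|^2/\{n(1-\theta_t)\}+o_p(\mathcal E_2)$.
\item[(ii)] If $M$ is non-random, $\|M\|=O(1)$ and $\|M\|_F^2=o(n)$, then $\hat b_s'M\hat b_t=b_s'Mb_t+o_p(n\mathcal E_2)$.
\end{description}
\end{thm}

Since $1/\pi_t=1+c_t^2$, it follows that
\begin{equation}\label{eq:gap}
\hat\sigma^2_{\rm HC3}-\sigma^2=\frac1n\left\{\frac{\|b_1\|^2}{1-\theta_1}+\frac{\|b_0\|^2}{1-\theta_0}-2(1-\alpha)b_1'b_0\right\}-\Omega(b_1,b_0)+o_p(\mathcal E_2).
\end{equation}
The first term is the slack of HC3. At $\alpha=0$ it is Neyman's $\|e(1)-e(0)\|^2/n$, and for $\alpha>0$ it is positive even under constant effects. The second term reflects misspecification. Indeed, $\|R\|_F^2=o(n)$, so if the outcomes are generated from linear models with independent centered errors of bounded variance, then $\|Rb_t\|^2=o_p(n)$ and $\Omega=o_p(1)$.

Our main result compares the two terms for arbitrary outcomes. From here to the end of Section \ref{sec:num}, $\pi_t$ and $\alpha$ converge, and in limiting statements we use the same symbols for their limits. For $0<\alpha<\min\{\pi_1,\pi_0\}$, let $\mathcal C(\pi_1,\alpha)$ be the class of sequences of populations that have these limits and satisfy Assumptions (i)--(iv). Put $\Delta=|\pi_1-\pi_0|/\sqrt{\pi_1\pi_0}$, and let $\Lambda$ be the largest eigenvalue of
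\begin{equation}\label{eq:mat}
\begin{pmatrix}\pi_0(1+\theta_1)&\psi\\ \psi&\pi_1(1+\theta_0)\end{pmatrix},\qquad\psi=(1-2\alpha)\sqrt{\pi_1\pi_0(1-\theta_1)(1-\theta_0)}.
\end{equation}
We call an interval valid over a class if its lower limiting coverage is at least the nominal level along every sequence in the class.

\begin{thm}\label{thm:main}
Let $0<\alpha<\min\{\pi_1,\pi_0\}$ and $\mathsf z>0$, and let $\Phi$ be the standard normal distribution function.
\begin{description}
\item[(i)] The worst-case coverage of the HC3 interval is
\[
\min_{\mathcal C(\pi_1,\alpha)}\ \liminf_{n\to\infty}\Pp\{\sqrt n|\hat\tau^{\cf}-\tau|\le\mathsf z\,\hat\sigma_{\rm HC3}\}=2\Phi(\mathsf z/\sqrt\Lambda)-1.
\]
\item[(ii)] The HC3 interval is valid over $\mathcal C(\pi_1,\alpha)$ if and only if $\Delta\le1-2\alpha$.
\item[(iii)] It is valid over the subclass with constant treatment effects if and only if $\Delta\le(1-2\alpha)/\sqrt{1-\alpha}$.
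\item[(iv)] For each $\pi_1$, the supremum of $\Lambda$ over $\alpha$ is $2\max\{\pi_1,\pi_0\}$.
\end{description}
\end{thm}

The inequality $\Delta<1$ holds exactly when the ratio of the larger to the smaller group is below $(3+\sqrt5)/2\approx2.62$. From this ratio on, Part (iii) shows that the HC3 test can overreject at every $\alpha>0$, even if the treatment has no effect on any unit. Part (iv) limits the damage: the asymptotic coverage of a nominal 95\% interval is always above 83.4\%.

The least favorable population is simple. The units form two halves, and each half has its own centered covariates, which are zero in the other half. The outcome levels of the halves differ, and the indicator of the half is not among the regressors. This pattern arises when two versions of a baseline questionnaire are used and unasked items are imputed by their means.

The modification of CMO estimates the part of $\Omega$ that is linear in $R$, up to a factor $(1-\alpha)^2$. Theorem \ref{thm:var} allows us to estimate all of it. Bounding the unidentified product $b_1'b_0$ by the Cauchy--Schwarz inequality, as Neyman did, we define the resummed estimator
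\[
\hat\sigma^2_{\rm rHC3}=\max\left\{c_1^2\hat s_1^2+c_0^2\hat s_0^2+2(1-\alpha)\sqrt{(1-\theta_1)(1-\theta_0)}\,\hat s_1\hat s_0+\Omega(\hat b_1,\hat b_0),\ 0\right\}.
\]

\begin{cor}\label{cor}
\textbf{(i)} Under Assumptions (i)--(iv),
\[
\hat\sigma^2_{\rm rHC3}=\sigma^2+\frac{2\{\|e(1)\|\|e(0)\|-e(1)'e(0)\}}{n-p}+o_p(\mathcal E_2).
\]
Thus the rHC3 interval is valid over every $\mathcal C(\pi_1,\alpha)$. Its coverage tends to the nominal level if the treatment effects are constant, or linear in $z_i$.

\textbf{(ii)} If $\pi_1\ne1/2$ and $\alpha$ is close enough to $\min\{\pi_1,\pi_0\}$, the mHC3 interval is not valid over $\mathcal C(\pi_1,\alpha)$.
\end{cor}

Part (ii) does not conflict with Corollary 1 of CMO, which assumes vanishing leverages.

\section{Stratified randomized experiments with large strata}

Suppose that $N$ units are divided into a fixed number of strata, whose shares $w_s$ have positive limits, and that the strata are randomized independently. Let stratum $s$ belong to $\mathcal C(\pi_{1s},\alpha_s)$, and compute $\hat\tau_s^{\cf}$ and a variance estimator $\hat\sigma^2_{(s)}$ within it. By independence and Theorem \ref{thm:clt}, $\sqrt N(\sum_sw_s\hat\tau_s^{\cf}-\tau)$ is asymptotically normal with variance $\sum_sw_s\sigma_{(s)}^2$, where $\sigma^2_{(s)}$ is (\ref{eq:var}) for stratum $s$.

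The interval based on $\sum_sw_s\hat\sigma_{(s)}^2$ is therefore valid with rHC3. With HC3, it is valid if and only if every stratum satisfies (\ref{eq:main}) in the limit. For necessity, place the least favorable population in an offending stratum and scale the outcomes in the other strata down to zero. In particular, balance in the experiment as a whole is not enough.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates the formula in Theorem \ref{thm:main} (i). Its entries are asymptotic worst cases, not simulation results.

\begin{table}[h]
\centering
\caption{Worst-case coverage (\%) of the nominal 95\% HC3 interval, with $\Lambda$ in parentheses}\label{tab}
\begin{tabular}{ccccc}
\hline
$n_1:n_0$&$p/n_1=1/4$&$p/n_1=1/2$&$p/n_1=3/4$&$p/n_1\to1$\\
\hline
$1:1$&96.2 (0.89)&96.8 (0.83)&96.6 (0.85)&95.0 (1.00)\\
$1:2$&95.2 (0.98)&94.8 (1.02)&93.5 (1.13)&91.0 (1.33)\\
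$1:4$&94.0 (1.08)&92.5 (1.21)&90.4 (1.38)&87.9 (1.60)\\
$1:9$&93.0 (1.17)&90.8 (1.36)&88.2 (1.57)&85.6 (1.80)\\
\hline
\end{tabular}
\end{table}

The largest design simulated by CMO has $\pi_1=0.2$ and $p/n\approx0.15$, although with heavy-tailed covariates. At these ratios the worst-case coverage of HC3 in our class is 90.4\%. For the population in Appendix \ref{sec:pfcor}, $\sigma^2\to23.2$ while $\hat\sigma^2_{\rm mHC3}\overset p\to17.51$, so the coverage of mHC3 tends to 91.1\%.

For covariates satisfying Assumption (ii), the practical conclusion is that HC3 needs no correction when (\ref{eq:main}) holds. Otherwise one should multiply $\hat\sigma^2_{\rm HC3}$ by $\Lambda$, which depends only on $(n_1,n_0,p)$, or use rHC3.

\appendix
\section{Mathematical appendix}

\textbf{Notation:} Constants $C,c>0$ do not depend on $n$ and may change from line to line, and $n$ is taken large. We rescale the outcomes so that $\mathcal E_2=1$. Let $\iota_l$ be the $l$th coordinate vector, $\one$ the vector of ones, $D=\mathrm{diag}(\xi)$, $\bT_t=\mathrm{diag}(T_{t1},\ldots,T_{tn})$, and $\chi=\max_{i,j}|K_{ij}|=O(n^{-\delta})$. The eigenvalues of $K$ are $1$ and $-\theta$, so $K^2=\theta I+(1-\theta)K$ and
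\begin{equation}\label{pf:K}
\|K\|=1,\qquad\sum_jR_{ij}=\theta+(1-\theta)K_{ii}\le1,\qquad\|R\|\le\theta+\chi,\qquad\|R\|_F^2\le n\chi^2 .
\end{equation}
Also $1-\theta_t=(\pi_t-\alpha)/\{\pi_t(1-\alpha)\}\ge\eta$. Hence
\begin{equation}\label{pf:geo}
(\theta+\chi)^k\|g_k\|^2/n\le C(1-\eta/2)^k\quad\text{for all }k\ge0 .
\end{equation}

We write $\Pp,\E$ for complete randomization, and $\Pp_*,\E_*$ for independent Bernoulli$(\pi_1)$ assignments. Let $T^l$ be $T$ with coordinate $l$ flipped, and let $\partial_lf=\sqrt{\pi_1\pi_0}(f|_{T_l=1}-f|_{T_l=0})$, so that $\E_*[\xi_lf]=\E_*[\partial_lf]$. Under $\Pp_*$, flipping or fixing a coordinate produces a law whose density is bounded by $C$. If each coordinate $v_i$ of a random vector $v$ is free of $T_i$, two applications of the last identity give the discrete Skorohod isometry (see Privault, 2008):
\begin{equation}\label{pf:sk}
\E_*[(\xi'v)^2]=\E_*\|v\|^2+\sum_{i\ne l}\E_*[\partial_lv_i\,\partial_iv_l]\le\E_*\Big[\|v\|^2+\sum_l\|\partial_lv\|^2\Big].
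\end{equation}
If $v$ is a polynomial in $T$ of degree at most $k$, the right side is at most $(k+1)\E_*\|v\|^2$. We also use hypercontractivity: for polynomials of bounded degree, each $L^q(\Pp_*)$ norm is bounded by a constant times the $L^2(\Pp_*)$ norm.

Call a sequence $g\in\mathbb{R}^n$ \emph{regular} if, for each $\varepsilon>0$, it is the sum of a sequence with uniformly bounded entries and one whose squared norm is eventually at most $\varepsilon n$. Then $\|g\|^2=O(n)$ and $\|g\|_\infty^2=o(n)$. By Assumption (iv), $b_t$ and each $g_k$ are regular. Finally, put $h_0(g)=g$ and
\[
h_k(g)_i=\sideset{}{^*}\sum_{i_1,\ldots,i_k\ne i}K_{ii_1}\xi_{i_1}\cdots K_{i_{k-1}i_k}\xi_{i_k}g_{i_k},\qquad F_k(g)=\frac{\xi'h_k(g)}{\sqrt n},
\]
so that $\sqrt n\mathcal Q_k=(-1)^kF_k(g_k)$. The lemmas cited below are proved in Appendix \ref{sec:lem}.

\subsection{Proof of Theorem \ref{thm:clt}}

Let $a_{ti}=y_i(t)-z_i'\hat\beta_t^{(i)}$ for all $i$, whether or not $y_i(t)$ is observed. Then
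\begin{equation}\label{pf:err}
n(\hat\tau^{\cf}-\tau)=\xi'(c_1a_1-c_0a_0).
\end{equation}
In the first three steps we fix $t$ and approximate $a_t$.

\subsubsection{An exact representation}
Let $X=c_tKD=K(\bT_t/\pi_t-I)$. Multiplying out shows that
\[
(1-\alpha)(I+X)=(I-P)(I-\alpha\bT_t/\pi_t)+(1-\alpha)P\bT_t/\pi_t .
\]
Take any $T\in\{0,1\}^n$ for which the least squares coefficient $\hat\beta_t$ in group $t$ exists, keeping $\pi_t$ fixed. The vector $\hat r=y(t)-Z\hat\beta_t$ satisfies $(I-P)\hat r=e(t)$ and $P\bT_t\hat r=0$. Since $\bT_t(I-\alpha\bT_t/\pi_t)^{-1}$ is a multiple of $\bT_t$,
\begin{equation}\label{pf:res}
(I+X)(I-\alpha\bT_t/\pi_t)^{-1}\hat r=b_t .
\end{equation}
For a vector-valued function $v$ of $T$, let $\mathsf L[v]_i$ be $v_i$ evaluated after setting $T_{ti}=0$. At that assignment, the $i$th coordinate of $(I-\alpha\bT_t/\pi_t)^{-1}\hat r$ is $a_{ti}$. Therefore $a_t=\mathsf L[(I+X)^{-1}b_t]$ whenever the fits and inverses exist.

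\subsubsection{A convergent series}
The Neumann series of $(I+X)^{-1}$ need not converge, so we use its Euler transform. Take a constant $\gamma\ge1$ that bounds $\|X\|$ for both groups and all assignments. Let $G=(\gamma I-X)/(1+\gamma)$, so that $I+X=(1+\gamma)(I-G)$ and $\|G\|\le2$.

Consider an assignment that is stable in the sense of Lemma \ref{lem:stable}, and apply Lemma \ref{lem:two} with $\varpi=\pi_t$. Non-real eigenvalues of $X$ have modulus $\sqrt{\theta_t}$. If the roots in (\ref{pf:roots}) are negative, then $0<1+x_2\le1$, and so $1+x_1\ge s_*$. Hence the spectrum of $X$ lies in $\{|x|\le1-c\}\cup[0,\gamma]$, and the spectral radius of $G$ is at most $1-c/(1+\gamma)$. As $G$ is an orthogonal sum of blocks of size at most two, triangularizing the blocks gives
\begin{equation}\label{pf:G}
\|G^k\|\le C\varrho^k\quad\text{for all }k\ge0,
\end{equation}
for a constant $\varrho\in(0,1)$. On the event $\mathcal G$ of Lemma \ref{lem:stable}, we thus have
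\[
a_t=\frac1{1+\gamma}\sum_{k\ge0}v_k,\qquad v_k=\mathsf L[G^kb_t].
\]

We claim that on $\mathcal G$, with $C$ independent of $k$,
\begin{equation}\label{pf:sob}
\|v_k\|^2+\sum_l\|\partial_lv_k\|^2\le C(k+1)^6\varrho^{2k}n .
\end{equation}
Let $\tilde G$ be $G$ at an assignment that differs from $T$ only on a set $J$ with $|J|\le2$. Then $\tilde G-G$ is a combination of the matrices $K\iota_l\iota_l'$, $l\in J$, with bounded coefficients, and $\tilde G^k=G^k+\sum_{r<k}\tilde G^{k-1-r}(\tilde G-G)G^r$. By (\ref{pf:G}), for any vector $x$ and $j\in J$,
\begin{equation}\label{pf:flip}
|(\tilde G^kx)_j|\le C\sum_{r\le k}\varrho^{k-r}\sum_{l\in J}|(G^rx)_l| .
\end{equation}
Put $u_{k,i}=\sum_{r\le k}\varrho^{k-r}|(G^rb_t)_i|$ and $U_{k,il}=\sum_{r\le k}\varrho^{k-r}|(G^rK)_{il}|$. Then $\|u_k\|\le C(k+1)\varrho^k\sqrt n$, and each row and column of $U_k$ has norm at most $C(k+1)\varrho^k$. For $l\ne i$, telescoping writes $\partial_lv_{k,i}$ as a bounded multiple of $\sum_{r<k}(G_1^rK)_{il}(G_2^{k-1-r}b_t)_l$, where $G_1$ is modified only at $i$ and $G_2$ only at $i$ and $l$. So (\ref{pf:flip}) gives
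\[
|v_{k,i}|\le Cu_{k,i},\qquad|\partial_lv_{k,i}|\le C\sum_{r<k}U_{r,il}(u_{k-1-r,i}+u_{k-1-r,l}).
\]
Summing the squares over $i$ and $l$, and using Minkowski's inequality in $r$, proves (\ref{pf:sob}).

Off $\mathcal G$, the same argument gives (\ref{pf:sob}) with $2$ in place of $\varrho$. Let $k_n=\lceil C_1\log n\rceil$ and $J_k=(\xi'v_k)^2+\|v_k\|^2$. Since $\Pp_*(\mathcal G^c)$ decays faster than any power of $n$, (\ref{pf:sk}) yields $\E_*J_k\le C(k+1)^6\varrho^{2k}n$ for $k\le k_n$. The polynomial $J_k$ has degree at most $2k+2$, so Lemma \ref{lem:slice} (a) gives
\begin{equation}\label{pf:J}
\E J_k\le C(k+1)^8\varrho^{2k}n\qquad\text{for }k\le k_n.
\end{equation}
If $C_1$ is large enough, (\ref{pf:sob}) and $\|\xi\|^2\le Cn$ also give $\sum_{k>k_n}J_k^{1/2}=o(1)$ on $\mathcal G$.

\subsubsection{Reduction to paths}
By the binomial theorem,
\[
\frac1{1+\gamma}\sum_{k\le m}v_k=\sum_{k\le m}\omega_{mk}(-c_t)^k\mathsf L[(KD)^kb_t],\qquad\omega_{mk}=\sum_{j=k}^m\binom jk\frac{\gamma^{j-k}}{(1+\gamma)^{j+1}},
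\]
and $\omega_{mk}\uparrow1$ as $m\to\infty$. Since $\mathsf L[h_k(b_t)]=h_k(b_t)$, Lemma \ref{lem:path} (a) shows that $d=\mathsf L[(KD)^kb_t]-h_k(b_t)$ satisfies $\E_*\|d\|^2=o(n)$ for fixed $k$. By (\ref{pf:sk}) and Lemma \ref{lem:slice} (a), $\E[(\xi'd)^2+\|d\|^2]=o(n)$. Set $a_t^{[m]}=\sum_{k\le m}\omega_{mk}(-c_t)^kh_k(b_t)$. Together with (\ref{pf:J}) and Markov's inequality, this gives
\begin{equation}\label{pf:app}
\lim_{m\to\infty}\limsup_{n\to\infty}\Pp\big\{|\xi'(a_t-a_t^{[m]})|+\|a_t-a_t^{[m]}\|>\varepsilon\sqrt n\big\}=0\quad\text{for all }\varepsilon>0 .
\end{equation}

\subsubsection{Proof of (i) and (ii)}
By passing to subsequences, we may assume that $\sigma_k^2\to\bar\sigma_k^2$ for every $k$. By (\ref{pf:err}) and (\ref{pf:app}), $\sqrt n(\hat\tau^{\cf}-\tau)$ is approximated in probability by $\sqrt n\sum_{k\le m}\omega_{mk}\mathcal Q_k$, as $n\to\infty$ and then $m\to\infty$. The intercept ensures $\one'g_0=0$, so Lemma \ref{lem:path} shows that this sum converges to $N(0,\sum_{k\le m}\omega_{mk}^2\bar\sigma_k^2)$. By (\ref{pf:geo}), these variances tend to $\sum_k\bar\sigma_k^2=\lim\sigma^2$. Each $\bar\sigma_k^2$ is nonnegative by Lemma \ref{lem:path} (b). Moreover $\bar\sigma_0^2>0$, because Assumption (iii) gives $\|g_0\|^2\ge\eta\sum_tc_t^2\|b_t\|^2$. Summing the geometric series with $c_1c_0=-1$ gives (\ref{eq:var}), which proves (ii).

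For $m'>m$, the same lemma shows that $\sqrt n\sum_{k\le m'}(\omega_{m'k}-1\{k\le m\})\mathcal Q_k$ has a centered normal limit with variance at most $\sum_{k\le m}(1-\omega_{m'k})^2\bar\sigma_k^2+\sum_{k>m}\bar\sigma_k^2$. Letting $m'\to\infty$ and then $m\to\infty$ proves (i).

\subsection{Proof of Theorem \ref{thm:var}}

Write $h_k=h_k(b_t)$.

\subsubsection{Proof of (i)}
We have $(1-1/n_t)\hat s_t^2=a_t'(I+c_tD)a_t/n$. For fixed $k$ and $l$, let $A_{kl}=\{(KD)^kb_t\}'(I+c_tD)(KD)^lb_t$. By (\ref{pf:app}) and Lemmas \ref{lem:slice} (a) and \ref{lem:path} (a), it suffices to show that
\begin{equation}\label{pf:A}
\E_*\big[(A_{kl}-1\{k=l\}\theta^k\|b_t\|^2)^2\big]=o(n^2),
\end{equation}
because $\sum_{k\le m}\omega_{mk}^2\theta_t^k\to1/(1-\theta_t)$ uniformly in $n$.

For the mean, Lemma \ref{lem:path} (a) lets us replace $A_{kl}$ by $h_k'(I+c_tD)h_l$. The variables $h_{k,i}$ are free of $T_i$ and orthogonal across $k$. Hence $\E_*A_{kl}=1\{k=l\}\theta^k\|b_t\|^2+o(n)$ by Lemma \ref{lem:path} (b).

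For the variance, telescoping writes $A_{kl}(T^j)-A_{kl}(T)$ as a sum of $k+l+1$ bounded multiples of products $x_j(T^j)y_j(T)$. Here $x$ and $y$ are polynomial vectors of bounded degree with norms at most $C\sqrt n$, and one of them has the form $(KD)^rb_t$. By (\ref{pf:K}), (\ref{pf:perm}) and Lemma \ref{lem:path} (a),
\[
\max_j\E_*[((KD)^rb_t)_j^2]\le C(\|b_t\|_\infty^2+n\chi^2)=o(n).
\]
The Efron--Stein inequality, the Cauchy--Schwarz inequality and hypercontractivity bound the variance of $A_{kl}$ by finitely many sums $C\sum_j\E_*[x_j^2]\E_*[y_j^2]=o(n^2)$. This proves (\ref{pf:A}).

\subsubsection{Proof of (ii)}
By Part (i), $\|\hat b_t\|=O_p(\sqrt n)$. Since $M'$ satisfies the same conditions as $M$, it suffices to show that $\|M(\hat b_t-b_t)\|=o_p(\sqrt n)$. We have $\hat b_t=(I+c_tD)a_t$ and $\omega_{m0}\to1$. By (\ref{pf:app}) and Lemma \ref{lem:slice} (a), we need only
\[
\E_*\|MDh_k\|^2=o(n)\quad(k\ge0),\qquad\E_*\|Mh_k\|^2=o(n)\quad(k\ge1).
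\]
Applying (\ref{pf:perm}) to each coordinate and using (\ref{pf:K}) gives
\[
\E_*\|MDh_k(g)\|^2\le C\min\{\|M\|_F^2\|g\|_\infty^2,\ \|g\|^2\}.
\]
The first claim follows by linearity and the regularity of $b_t$. The second follows from the first, applied to $MK$, because $\E_*\|h_k-KDh_{k-1}\|^2=o(n)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf3}

\subsubsection{Proof of (i)}
Define symmetric $2\times2$ matrices, indexed by $s,t\in\{1,0\}$, by
\[
B_{st}=\frac{b_s'b_t}n,\qquad H_{tt}=\frac{1+c_t^2}{1-\theta_t},\quad H_{10}=0,\qquad V_{tt}=c_t^2\frac{1+\theta_t}{1-\theta_t},\quad V_{10}=\frac{1-\theta}{1+\theta}=1-2\alpha .
\]
Theorem \ref{thm:var} gives $\hat\sigma^2_{\rm HC3}=\mathrm{tr}(HB)+o_p(1)$. By (\ref{pf:K}) and (\ref{pf:geo}),
\begin{equation}\label{pf:up}
\sigma^2\le\frac1n\Big\{\|g_0\|^2+2\sum_{k\ge1}\theta^k\|g_k\|^2\Big\}+o(1)=\mathrm{tr}(VB)+o(1).
\end{equation}
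The matrix (\ref{eq:mat}) is $H^{-1/2}VH^{-1/2}$, and $B$ is positive semidefinite. Hence $\sigma^2\le\Lambda\,\mathrm{tr}(HB)+o(1)$, and Theorem \ref{thm:clt} gives the lower bound on coverage.

To attain it, split the units into two halves whose sizes $N_1,N_2$ differ by at most one. Write $p-1=p_1+p_2$ with $|p_1-p_2|\le1$. Let $E_j$ be the space of vectors that are supported on half $j$ and sum to zero. Let $P_j$ project on a uniformly random $p_j$-dimensional subspace of $E_j$, and put
\[
P=\one\one'/n+P_1+P_2 .
\]
For a fixed unit vector $x\in E_j$, $x'P_jx$ is distributed as the sum of $p_j$ squared coordinates of a uniform point on the unit sphere of $\mathbb{R}^{N_j-1}$. By concentration on the sphere, it differs from $p_j/(N_j-1)$ by more than $u$ with probability at most $2e^{-cnu^2}$. Apply this to the normalized projections on $E_j$ of the vectors $\iota_i$ and $\iota_i+\iota_l$. A union bound and polarization give $\chi=O(\sqrt{\log n/n})$ with probability tending to one. Fix such a realization for each large $n$, and let $Z$ be a basis of the range of $P$ that includes $\one$.

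Let $\zeta$ be constant on each half, with $\one'\zeta=0$ and $\|\zeta\|^2=n$. Then $P\zeta=0$. The entries of $R$ between the halves are $O(n^{-2})$, so (\ref{pf:K}) gives $\|R\zeta-\theta\zeta\|_\infty\to0$. Take
\begin{equation}\label{pf:lf}
y(t)=(1-\alpha)\lambda_t\zeta,\qquad\lambda=(\lambda_1,\lambda_0)'\ne0,\quad\lambda_1,\lambda_0\ge0 .
\end{equation}
Assumptions (i)--(iv) hold and $B=\lambda\lambda'$. Every $g_k$ is a multiple of $\zeta$, so (\ref{pf:up}) is an equality. Thus $\sigma^2/\hat\sigma^2_{\rm HC3}\overset p\to\lambda'V\lambda/\lambda'H\lambda$. The matrix (\ref{eq:mat}) has positive entries, and so has a positive leading eigenvector. Taking $H^{1/2}\lambda$ to be this vector makes the limit equal to $\Lambda$.

\subsubsection{Proof of (ii) and (iii)}
The matrix $H-V$ has diagonal entries $(1-c_t^4\theta)/(1-\theta_t)$ and off-diagonal entry $-(1-\theta)/(1+\theta)$. From $c_1^2c_0^2=1$ and $c_1^2+c_0^2=2+\Delta^2$,
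\begin{align*}
(1-\theta_1)(1-\theta_0)&=(1-\theta)^2-\theta\Delta^2,\\
(1-c_1^4\theta)(1-c_0^4\theta)&=(1-\theta)^2-\theta\Delta^2(4+\Delta^2),\\
(1-c_1^4\theta)(1-\theta_0)+(1-c_0^4\theta)(1-\theta_1)&=2(1-\theta)^2-\theta\Delta^2(5+\Delta^2-\theta).
\end{align*}
Substituting these and using $1+\theta=1/(1-\alpha)$, we obtain the factorizations
\begin{align}
\det(H-V)&=\frac{\theta(4+\Delta^2)}{(1-\theta_1)(1-\theta_0)}\left\{(1-2\alpha)^2-\Delta^2\right\},\label{pf:det}\\
\one'(H-V)\one&=\frac{\theta(4+\Delta^2)}{(1-\theta_1)(1-\theta_0)}\left\{\frac{(1-2\alpha)^2}{1-\alpha}-\Delta^2\right\}.\label{pf:null}
\end{align}
The diagonal entry of $H-V$ for the larger group is positive, since $c_t^2\le1$ there. So $\Lambda\le1$ if and only if (\ref{pf:det}) is nonnegative, which proves (ii). Under constant effects $b_1=b_0$, so $B$ is a multiple of $\one\one'$. The population (\ref{pf:lf}) with $\lambda=\one$ has zero effects and attains (\ref{pf:up}). Hence (iii) follows from (\ref{pf:null}).

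\subsubsection{Proof of (iv)}
Let $\pi_1\le\pi_0$, and subtract (\ref{eq:mat}) from $2\pi_0I$. The diagonal entries of the difference are at least $\pi_0(1-\theta_1)$ and $\pi_1(1-\theta_0)$, whose product is at least $\psi^2$. Hence $\Lambda\le2\pi_0$. Conversely, $\Lambda\ge\pi_0(1+\theta_1)\to2\pi_0$ as $\alpha\uparrow\pi_1$.

\subsection{Proof of Corollary \ref{cor}}\label{sec:pfcor}

By (\ref{pf:K}), the three matrices in $\Omega$ satisfy the conditions of Theorem \ref{thm:var} (ii). Part (i) therefore follows from Theorem \ref{thm:var}, (\ref{eq:var}) and Theorem \ref{thm:clt}.

For Part (ii), let $\pi_1<1/2$ by symmetry, and take (\ref{pf:lf}) with $\lambda=(1,0)'$. Theorem \ref{thm:var} and Assumption (ii) give
\[
\sigma^2\to\frac{c_1^2(1+\theta_1)}{1-\theta_1},\qquad\hat\sigma^2_{\rm mHC3}\overset p\to\frac{1+c_1^2+\alpha(1-c_1^2)}{1-\theta_1}+\alpha(1-\alpha)c_1^4 .
\]
As $\alpha\uparrow\pi_1$, the ratio of these limits tends to $2c_1^2/\{1+c_1^2+\pi_1(1-c_1^2)\}$. This exceeds one because $c_1^2>1$.

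\subsection{Auxiliary lemmas}\label{sec:lem}

The first lemma transfers polynomial estimates from independent assignment to complete randomization. See Filmus and Mossel (2019) for related comparisons.

\begin{lem}\label{lem:slice}
Let $f$ be a polynomial in $T$ of degree at most $d\ge1$, and let $\nu=\one'\xi/\sqrt n$.

(a) If $f\ge0$ on $\{0,1\}^n$ and $d\le n^{1/5}$, then $\E f\le Cd^2\E_*f$.

(b) For fixed $d$, $|\E f|\le C_d\max_{0\le j\le d}|\E_*[f\nu^j]|$.
\end{lem}

\begin{proof}
Given $\sum_iT_i=N$, a product of $j$ distinct indicators has mean $\binom Nj/\binom nj$. So $\E_*[f\mid\nu]=\phi(\nu)$ for a polynomial $\phi$ of degree at most $d$, and $\E f=\phi(0)$.

(a) The Markov brothers' inequality gives $\max|\phi'|\le d^2\max|\phi|$ on $[-1,1]$. Hence $|\phi|\ge\phi(0)/2$ on a subinterval of length $1/(2d^2)$. This subinterval contains at least $c\sqrt n/d^2$ support points of $\nu$. Each has probability at least $c/\sqrt n$, and $\phi\ge0$ at every support point.

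(b) The vector $(\E_*[f\nu^j])_{j\le d}$ is the product of the matrix $(\E_*\nu^{j+l})_{j,l\le d}$ and the coefficient vector of $\phi$. This matrix converges to the nonsingular Gaussian moment matrix.
\end{proof}

\begin{lem}\label{lem:path}
Let $k$ and $m$ be fixed, and let $g,g^{(0)},\ldots,g^{(m)}$ be regular.

(a) $\E_*\|(KD)^kg-h_k(g)\|^2=O(n\chi^2)$.

(b) $\E_*\|h_k(g)\|^2=\theta^k\|g\|^2+o(n)$ and $n\E_*[F_k(g)^2]=\theta^k\|g\|^2+1\{k\ge1\}g'R^kg+o(n)$.

(c) If $\one'g^{(0)}=0$ and $\E_*[F_k(g^{(k)})^2]\to\varsigma_k$ for $k\le m$, then $\sum_{k\le m}F_k(g^{(k)})\overset d\to N(0,\sum_{k\le m}\varsigma_k)$ under complete randomization.
\end{lem}

\begin{proof}
For an array $f(i_0,\ldots,i_k)$, let $f^*$ be $f$ with the entries that have a repeated index set to zero. Let $f_\wp$ be $f$ with its arguments permuted by $\wp$. Then
\begin{equation}\label{pf:perm}
\E_*\Big[\Big(\sum f^*(i_0,\ldots,i_k)\xi_{i_0}\cdots\xi_{i_k}\Big)^2\Big]=\sum_\wp\langle f^*,f^*_\wp\rangle\le(k+1)!\,\|f\|_F^2 .
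\end{equation}
We take $f=n^{-1/2}K_{i_0i_1}\cdots K_{i_{k-1}i_k}g_{i_k}$. By (\ref{pf:K}), $\|f\|_F^2\le\|g\|^2/n$ and $\|f\|_F^2=\theta^k\|g\|^2/n+o(1)$.

(a) The $i$th coordinate of $KDh_k(g)-h_{k+1}(g)$ is the sum of $\sqrt nK_{ii_0}f^*(i_0,\ldots,i_k)\xi_{i_0}\cdots\xi_{i_k}$ over the paths that contain $i$. Each path contains $k+1$ units, so (\ref{pf:perm}) gives $\E_*\|KDh_k(g)-h_{k+1}(g)\|^2\le Cn\chi^2$. The claim follows by induction.

(b) The case $k=0$ is immediate, so let $k\ge1$. Consider the entries of $f$ with $i_r=i_s$ for given $r<s$. Sum their squares over $i_0,\ldots,i_{r-1}$, bound $K_{i_ri_{r+1}}^2$ by $\chi^2$, and then sum over $i_{r+1},\ldots,i_k$. This shows that $\|f-f^*\|_F=O(\chi)$, so we may replace $f^*$ by $f$ in $\langle f^*,f^*_\wp\rangle$. The identity permutation contributes $\|f\|_F^2$, and the reversal contributes $g'R^kg/n$. The expression for $\E_*\|h_k(g)\|^2/n$ is the same sum restricted to $\wp(0)=0$, which excludes the reversal. It remains to show that $\langle f,f_\wp\rangle\to0$ for every other $\wp$. By regularity, we may assume that $\|g\|_\infty\le C$.

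View $f$ and $f_\wp$ as two paths through the labels $0,\ldots,k$. Since $\wp$ is not monotone, some three labels have a different middle element in the two paths. For each of the remaining labels $r$, introduce an independent diagonal matrix $\Xi_r$ of independent random signs. Summing a product over a shared index is the same as inserting $\Xi_r$ in both factors, summing them separately, and taking the expectation. Let $j$ index the middle label of the triple in the first path, $i$ the middle label in the second, and $l$ the third label. Then
\[
n\langle f,f_\wp\rangle=\E_\Xi\sum_{i,j,l}x_iy_jw_l\,M^{(1)}_{ij}M^{(2)}_{jl}\,M^{(3)}_{ij}M^{(4)}_{il}.
\]
Each $M^{(\cdot)}$ is $K$ or an alternating product $K\Xi_r K\cdots\Xi_{r'}K$ of distinct sign matrices, so its norm is at most one. The weights $x,y,w$ are entrywise products of four vectors in total, one from each end of each path. Each of these is $\one$, $g$, $M\Xi_r\one$ or $M\Xi_rg$, where $M$ is such a product and is free of $\Xi_r$.

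Condition on all sign matrices but one. Hoeffding's inequality shows that the entries of $M^{(1)}$ are sub-Gaussian with scale $\chi$, and those of the end vectors with scale $C$. By the Cauchy--Schwarz inequality in $(i,j)$, the sum is bounded in absolute value by
\begin{multline*}
\|x\|_\infty\|y\|_\infty\max_{i,j}|M^{(1)}_{ij}|\,\|M^{(3)}\|_F\,\|M^{(4)}\mathrm{diag}(w)M^{(2)\prime}\|_F\\
\le n\|x\|_\infty\|y\|_\infty\|w\|_\infty\max_{i,j}|M^{(1)}_{ij}| .
\end{multline*}
By H\"older's inequality, its expectation is $O(n\chi(\log n)^{5/2})=o(n)$.

(c) Let $k\ge1$. Arrange $f$ as a matrix by dividing the labels into nonempty sets of row and column labels. Some consecutive labels $r,r+1$ lie in different sets. Up to transposition, the matrix then has blocks $K_{ij}\,A_i\otimes B_j$, where $i=i_r$, $j=i_{r+1}$, and $A_i$ and $B_j$ hold the parts of the path before and after this edge. By (\ref{pf:K}), $\|A_i\|_F\le1$ and $\|B_j\|_F\le\|g\|_\infty/\sqrt n$. The matrix factors as
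\[
\mathrm{diag}_i(A_i\otimes I)\,(K\otimes I)\,\mathrm{diag}_j(I\otimes B_j),
\]
so its operator norm is at most $\|g\|_\infty/\sqrt n\to0$. Since $\|f-f^*\|_F\to0$, every matrix arrangement $M$ of the symmetrization of $f^*$ also has $\|M\|\to0$. Therefore its contractions $\|MM'\|_F\le\|M\|\|M\|_F$ vanish. So does the largest influence, that is, the largest sum of squared coefficients of the monomials that contain a given variable. The influences of $F_0(g^{(0)})$ and $\nu$ vanish too.

We now use two known results. Homogeneous multilinear forms of fixed degrees in independent standard normal variables, with convergent covariances and vanishing contractions, are jointly asymptotically normal (Nualart and Peccati, 2005; Peccati and Tudor, 2005). The limit law of a multilinear polynomial with bounded degree and variance and vanishing influences is unchanged if the normal variables are replaced by independent standardized variables with bounded third absolute moments (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1).

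Forms of different degrees are uncorrelated, and $\E_*[F_0(g^{(0)})\nu]=\one'g^{(0)}/n=0$. By the Cram\'er--Wold device, $F=\sum_kF_k(g^{(k)})$ and $\nu$ converge under $\Pp_*$ to independent normal variables. All joint moments converge by hypercontractivity. If $m_r$ is the $r$th moment of $N(0,\sum_k\varsigma_k)$, Lemma \ref{lem:slice} (b) applied to $F^r-m_r$ gives $\E F^r\to m_r$. The method of moments completes the proof.
\end{proof}

The last three lemmas show that the within-group regressions are well conditioned.

\begin{lem}\label{lem:two}
Let $\bT$ be a diagonal projection, $\alpha+\eta/2\le\varpi\le1-\alpha$, $X=K(\bT/\varpi-I)$, and $\rho^2=\theta(1-\varpi)/\varpi$, so that $\theta\le\rho\le\bar\rho:=\sqrt{1-\eta/2}$. Then $\mathbb{R}^n$ is an orthogonal sum of subspaces of dimension at most two that are invariant under $P$ and $\bT$, each of one of the following types.

(a) A line on which $P=0$. There $X$ equals $\theta$ or $-\rho^2$.

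(b) A subspace on which $P=vv'$ for a unit vector $v$. There $(X-x_1I)(X-x_2I)=0$, where $s=v'\bT v$, $|x_1|\ge|x_2|$, and
\begin{equation}\label{pf:roots}
x_1x_2=\rho^2,\qquad(1+x_1)(1+x_2)=\frac{s}{\varpi(1-\alpha)} .
\end{equation}
Moreover,
\begin{equation}\label{pf:phi}
v'X^kv=x_2^k+(1-\alpha)(1+x_2)(x_1-\theta)\sum_{j<k}x_1^jx_2^{k-1-j}.
\end{equation}
\end{lem}

\begin{proof}
Two orthogonal projections reduce simultaneously to lines, and to planes on which both have rank one (see Halmos, 1969). On such a plane, $\det X=\rho^2$ and $\mathrm{tr}X=(s-\varpi-\alpha+2\alpha\varpi)/\{\varpi(1-\alpha)\}$, which is (\ref{pf:roots}). On a line with $P=1$, either $s=0$ and $X=-1$, or $s=1$ and $X=(1-\varpi)/\varpi$. These solve (\ref{pf:roots}) with the other root equal to $-\rho^2$ and $\theta$, respectively. Part (a) is immediate. Finally, both sides of (\ref{pf:phi}) satisfy the same second-order recursion. They equal $1$ at $k=0$, and $s/\varpi-1$ at $k=1$ because $Kv=v$.
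\end{proof}

Call a probability \emph{negligible} if it is $O(n^{-L})$ for every $L$.

\begin{lem}\label{lem:entries}
Let the $T_i$ be independent Bernoulli$(\varpi)$ with $\eta/2\le\varpi\le1-\eta/2$, let $D$ be the diagonal matrix of their standardized values, and let $W_k=(KD)^kK$. Except with negligible probability, $\max_{i,j}|W_{k,ij}|\le n^{-\delta/2}$ for all $k\le\sqrt{\log n}$.
\end{lem}

\begin{proof}
Expectations in this proof refer to these Bernoulli variables. Let $q=(\log n)^2$, let $\Gamma$ be a constant bound on $\|D\|$, and let $w_k$ be the $L^q$ norm of $\max_{i,j}|W_{k,ij}|$. The variable $m_k=\max_{i,j,l}|W_k(T^l)_{ij}|$ has $L^q$ norm at most $(Cn)^{1/q}w_k\le Cw_k$. By telescoping, $W_k(T^l)_{ij}-W_k(T)_{ij}$ is a bounded multiple of $\sum_{r<k}W_r(T^l)_{il}W_{k-1-r}(T)_{lj}$. Hence
\[
\Big(\sum_l\{W_k(T^l)_{ij}-W_k(T)_{ij}\}^2\Big)^{1/2}\le C\sum_{r<k}\Gamma^{k-1-r}m_r .
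\]
By Boucheron, Bousquet, Lugosi and Massart (2005, Theorem 2), the $L^q$ norm of $W_{k,ij}-\E W_{k,ij}$ is at most $C\sqrt q$ times that of the left side. For $k\ge1$, the mean is $\E W_{k,ij}=\sum_lK_{il}\E[\partial_lW_{k-1,lj}]$. The same telescoping, with $\sum_l|K_{il}||W_{r,lj}|\le\Gamma^r$, bounds its absolute value by $C\sum_{r<k-1}\Gamma^{k-2-r}w_r$. Since $n^{2/q}\le C$,
\[
w_k\le C\sqrt q\sum_{r<k}\Gamma^{k-1-r}w_r,\qquad\text{and so}\qquad w_k\le(\Gamma+C\sqrt q)^k\chi .
\]
For $k\le\sqrt{\log n}$, this is at most $n^{-\delta+o(1)}$. Markov's inequality for the $q$th moment gives the claim.
\end{proof}

\begin{lem}\label{lem:stable}
Call an assignment stable if $v'\bT_tv\ge s_*$ for $t=0,1$ and all unit vectors $v$ in the range of $P$. Let $\mathcal G$ be the event that every assignment differing from $T$ in at most two coordinates is stable. For some constant $s_*>0$, both $\Pp_*(\mathcal G^c)$ and $\Pp(\mathcal G^c)$ are negligible.
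\end{lem}

\begin{proof}
There are $O(n^2)$ modifications of $T$, and $\Pp\le C\sqrt n\,\Pp_*$. So it suffices to treat $T$ itself and one group $t$, under $\Pp_*$. We sample the group in two rounds. Let $\bT^{(1)}$ and $\bT^{(2)}$ be independent diagonal matrices with independent Bernoulli entries of means $\varpi=\pi_t-\eta/2$ and $\eta/2$. They can be coupled with $T$ so that $\bT_t$ dominates both.

Apply Lemmas \ref{lem:two} and \ref{lem:entries} to $\bT^{(1)}$, and let $k$ be the largest even integer not exceeding $\sqrt{\log n}$. Since $PK=P$, we have $PX^kP=\{(1-\varpi)/\varpi\}^{k/2}PDW_{k-2}DP$. Substituting $P=\alpha I+(1-\alpha)K$ writes this as a combination of $DW_{k-2}D$, $W_{k-1}D$, $DW_{k-1}$ and $W_k$. Hence, except with negligible probability,
\begin{equation}\label{pf:loc}
\sum_v(v'X^kv)\,v_i^2=(PX^kP)_{ii}\le n^{-\delta/3}\quad\text{for all }i,
\end{equation}
where $v$ runs over the vectors in Lemma \ref{lem:two} (b).

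We bound $v'X^kv$ from below by (\ref{pf:phi}). If the roots are not real, then $|v'X^kv|\le Ck\bar\rho^k$. If they are positive, then $x_1\ge\rho\ge\theta$, so $v'X^kv\ge0$. If they are negative, then $v'X^kv\ge(1-\alpha)(1-\bar\rho)|x_1|^k$, because $k$ is even.

Choose a constant $s_1>0$ with $s_1/\{\varpi(1-\alpha)\}\le(1-\bar\rho)^2/2$. When $s\le s_1$, (\ref{pf:roots}) forces the roots to be negative, with $|x_1|\ge(1+\bar\rho)/2$. Let $\Pi$ be the sum of $vv'$ over the vectors with $s\le s_1$. Then (\ref{pf:loc}) gives
\[
\max_i\Pi_{ii}\le C\Big(\frac{2}{1+\bar\rho}\Big)^k(k\bar\rho^k+n^{-\delta/3})\le e^{-c\sqrt{\log n}} .
\]

Now condition on $\bT^{(1)}$. The matrix $\Pi\bT^{(2)}\Pi$ has mean $(\eta/2)\Pi$, and it is a sum of independent positive semidefinite matrices of norm at most $\max_i\Pi_{ii}$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), $\Pi\bT^{(2)}\Pi\succeq(\eta/4)\Pi$ fails with probability at most $n\exp\{-\eta/(16\max_i\Pi_{ii})\}$, which is negligible. For a unit vector $x$ in the range of $P$, we then have
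\[
\|\bT^{(1)}x\|\ge\sqrt{s_1}\,\|x-\Pi x\|,\qquad\|\bT^{(2)}x\|\ge\sqrt{\eta/4}\,\|\Pi x\|-\|x-\Pi x\| .
\]
The larger of the two right sides is bounded below by a positive constant, and hence so is $\|\bT_tx\|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{a1} Abadie, A., M. Ghadiri, A. Jadbabaie and M. JafariNodeh (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
\bibitem{a2} Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{J. Causal Inference} 1, 135--154.
\bibitem{b1} Boucheron, S., O. Bousquet, G. Lugosi and P. Massart (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
\bibitem{b2} Bouhadra, K. and M. Dagdoug (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.
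\bibitem{c1} Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.
\bibitem{c2} Chiang, H. D., Y. Matsushita and T. Otsu (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469, revised version.
\bibitem{f1} Filmus, Y. and E. Mossel (2019). Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175, 721--782.
\bibitem{h1} Haikin, M., R. Zamir and M. Gavish (2017). Random subsets of structured deterministic frames have MANOVA spectra. arXiv:1701.01211.
\bibitem{h2} Halmos, P. R. (1969). Two subspaces. \emph{Trans. Amer. Math. Soc.} 144, 381--389.
\bibitem{j1} Jiang, K., R. Mukherjee, S. Sen and P. Sur (2025). A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. \emph{Ann. Statist.} 53, 647--675.
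\bibitem{k1} Kelley, A. and S. Wager (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.
\bibitem{k2} Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.
\bibitem{l1} Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\bibitem{l2} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.
\bibitem{l3} Lu, X., F. Yang and Y. Wang (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\bibitem{m1} Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
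\bibitem{n1} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990), 465--472.
\bibitem{n2} Nualart, D. and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\bibitem{p1} Peccati, G. and C. A. Tudor (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}, 247--262.
\bibitem{p2} Privault, N. (2008). Stochastic analysis of Bernoulli processes. \emph{Probab. Surv.} 5, 435--483.
\bibitem{s1} Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.
\bibitem{s2} Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. \emph{Phys. Rev.} 156, 809--813.
\bibitem{t1} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
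\bibitem{w1} Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42, 458--488.
\bibitem{z1} Zhao, S., X. Wang, L. Liu and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
\end{thebibliography}

\end{document}
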